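# Training Quantum Kernel Machines With the Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum kernel methods access their kernel by running a circuit that prepares feature states. The number of runs, or queries, needed for one prediction was determined recently, and the question for training was left open. We settle it up to logarithmic factors for learners that can run the circuit, its inverse and their complex conjugates. Excess risk $\varepsilon$ against predictors of norm $B$ costs $\tilde\Theta(B^3/\varepsilon^3)$ queries for the hinge loss and $\tilde\Theta(B^3/\varepsilon^2)$ for least squares. An $\varepsilon$-accurate support vector machine with regularization $\lambda$ costs $\tilde\Theta(\lambda^{-7/2}\varepsilon^{-4})$ on large samples. These bounds are attained by stochastic gradient descent with its iterate stored in a quantum register. They are polynomially smaller than the cost of calling the optimal prediction routine at every step.

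## 1 Introduction

A kernel machine predicts with a function $f=\sum_i a_iK(x_i,\cdot)$, and training means finding the coefficients $a_i$. In quantum kernel methods [11, 18], the kernel is the squared overlap of two states prepared by a circuit. Under cryptographic assumptions, such kernels solve learning problems that no efficient classical learner can solve [13]. Their values can only be estimated, so the basic resource is the number of times the circuit is run.

Most analyses estimate kernel entries from independent measurements, called shots [3, 8, 13, 23, 24]. For a support vector machine (SVM) with $n$ examples and accuracy $\varepsilon$, the bound $O(n^6/\varepsilon^2)$ of [13] was improved in [8] to $O(n^{4.67}/\varepsilon^2)$, for the squared hinge loss and under an assumption on the data. For the hinge loss, [8] obtains $O(\min\{n^2\lambda^{-3}\varepsilon^{-6},\lambda^{-5}\varepsilon^{-10}\})$ under an empirically motivated assumption.

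A fault-tolerant computer can also call the circuit coherently, as in the cutting-plane method of [1]. In this model, Gil-Fuster, Shin, Jerbi, Eisert and Kramer [9] proved that one prediction to accuracy $\varepsilon$ takes $\Theta(\|a\|_1/\varepsilon)$ queries. They ask whether the improvement extends to training, and suggest stochastic gradient descent (SGD). To our knowledge, no matching upper and lower bounds for training are known in this model.

The difficulty is that $\|a\|_1$ grows with every step of SGD, while the norm of the iterate stays small because the updates largely cancel. A routine that rebuilds the iterate from its coefficients pays for $\|a\|_1$ at every step.

**Contributions.** We store the iterate itself in a quantum register that can be read and updated many times. Reads are then priced by the norm of the iterate, and the cost of an update is paid once. The values read have the law of a classical process with additive Gaussian noise, so the usual analysis of SGD applies.

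With $n$ examples, we obtain excess risk $O(B/\sqrt n)$ from $O(n^{3/2}\log n)$ queries for every convex Lipschitz loss, and from $O(Bn\log n)$ queries for least squares. We prove matching lower bounds, up to the logarithm, for the hinge loss, least squares and the regularized SVM. They hold for arbitrary quantum algorithms with superposition access to the inputs. We also determine the cost of making many predictions, extending the result of [9].

**Outline.** Section 2 describes the query model and the register. Section 3 states the results, and Section 4 relates them to earlier work. The Appendix contains the proofs.

## 2 The Training Problem

Throughout, $C$ and $c$ denote positive absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithms of the displayed parameters. No bound depends on the dimension of the feature space.

### 2.1 Quantum Kernels and Queries

A *feature map* assigns to each input $x\in\mathcal X$ a unitary $U(x)$ on $\mathbb C^D$. We put
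$$\psi_x=U(x)|0\rangle,\qquad \phi_x=\psi_x\psi_x^*,\qquad K(x,x')=\operatorname{tr}(\phi_x\phi_{x'}).$$
Let $\mathcal H$ be the real Hilbert space of Hermitian $D\times D$ matrices, with the Hilbert–Schmidt norm $\|\cdot\|$. Each $f\in\mathcal H$ defines a function $f(x)=\langle f,\phi_x\rangle$. We have $\|\phi_x\|=1$, and on the span of the $\phi_x$ this norm is the reproducing kernel Hilbert space norm of $K$.

A *query* is one application of $U(x)$, of its entrywise conjugate $\overline{U(x)}$, or of the inverse of either, possibly controlled by a qubit. It is *plain* if $x$ is classical, and *superposed* if $x$ is held in a quantum register. Between queries, an algorithm may perform any operation that does not depend on $U$.

This is the model of [9] with conjugates added, as advocated in [20, 25]. If $U(x)$ is given as a sequence of gates, conjugating each gate implements $\overline{U(x)}$. For real feature maps the addition changes nothing.

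A *learner* receives a classical sample, makes at most $Q$ queries, and outputs the classical description of a finite expansion $\hat f=\sum_i a_i\phi_{x_i}$. The centers $x_i$ need not belong to the sample. For a distribution $\rho$ of pairs $(x,y)$ and a loss $\ell$, the risk is $\mathcal E(f)=\mathbb E\,\ell(f(x),y)$.

### 2.2 Our Tool: A Noisy Function Register

We first describe the register as a classical device with parameters $\sigma,\tau>0$. It holds an element $f\in\mathcal H$, initially $0$, and a hidden vector $\xi\sim\mathcal N(0,\tau^2I_{\mathcal H})$, drawn once. Note that $\xi(x)\sim\mathcal N(0,\tau^2)$ for each $x$. There are two operations:

1. $\mathrm{Write}(x,c)$ replaces $f$ by $f+c\phi_x$.
2. $\mathrm{Read}(x)$ returns $f(x)+\xi(x)+\sigma g$, with a fresh standard normal $g$.

A *program* is a list of operations whose types and inputs are fixed in advance. Each coefficient $c$ may be any measurable function of the earlier reads. A *run* is the list of values read, and it determines all coefficients. We call a run *$(B,L)$-bounded* if $\|f\|\le B$ at all times and the absolute values of the coefficients sum to at most $L$.

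### 2.3 Training With SGD on the Register

Given examples $(x_t,y_t)$ and a step size $\gamma$, we alternate reads and writes:
$$v_t=\mathrm{Read}(x_t),\qquad c_t=-\gamma\,\ell'(v_t,y_t),\qquad f_t=f_{t-1}+c_t\phi_{x_t}. \tag{1}$$
Here $\ell'$ is a subgradient in the first argument. The coefficients $c_t$ are classical, so any average of the iterates is a valid output.

**Main goals.** We want to know what it costs to realize such programs with queries, and whether any other learner could use fewer.

## 3 Main Results

We begin with the cost of the register.

**Theorem 3.1 (Cost of a Program).** *Consider a program with $J$ operations, of which $R\ge1$ are reads. Let $B,L>0$ and $\delta\in(0,\frac12]$, and put*
$$\Gamma=J+\Big(1+\frac B\tau+\frac{\tau\sqrt R}{\sigma}\Big)\Big(\frac L\tau+\frac{\tau R}{\sigma}\Big).$$
*There is a quantum algorithm that makes at most $C\,\Gamma\log(\Gamma/\delta)$ plain queries and, unless it aborts, outputs a run. For every feature map and every measurable set $\mathcal A$ of $(B,L)$-bounded runs,*
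$$\mathbb P_{\rm algorithm}(\mathcal A)\ \ge\ \mathbb P_{\rm register}(\mathcal A)-\delta .$$

We now turn to the consequences. Each lower bound below applies to every algorithm that succeeds with probability at least $2/3$ on all instances. It allows superposed queries, and its hard feature maps are real.

### 3.1 Lipschitz Losses

**Assumption 3.2 (Lipschitz Loss).** The function $\ell(\cdot,y)$ is convex and $1$-Lipschitz for every $y$, and $\mathbb E|\ell(0,y)|<\infty$.

**Theorem 3.3 (Query Complexity, Lipschitz Losses).**

1. *Under Assumption 3.2, let $B>0$ and $n\ge2$. With $n$ i.i.d. examples and $Cn^{3/2}\log n$ plain queries, one can output $\hat f$ such that, with probability at least $2/3$,*
$$\mathcal E(\hat f)-\min_{\|f\|\le B}\mathcal E(f)\le 209\,B/\sqrt n .$$
*In particular, excess risk $\varepsilon\le B/2$ costs $O((B/\varepsilon)^3\log(B/\varepsilon))$ queries.*
2. *For the hinge loss, $B\ge8$ and $\varepsilon\le1/60$, excess risk $\varepsilon$ requires $c(B/\varepsilon)^3$ queries, whatever the sample size.*

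### 3.2 Least Squares

**Assumption 3.4 (Attained Minimum).** We have $\ell(v,y)=(v-y)^2$ and $|y|\le1$. The risk has a minimizer $f^*$ over $\mathcal H$ with $\|f^*\|\le B$, where $B\ge1$.

The regression function need not equal $f^*$.

**Theorem 3.5 (Query Complexity, Least Squares).** *Let Assumption 3.4 hold.*

1. *With $n\ge16B^2$ i.i.d. examples and $CBn\log n$ plain queries, one can output $\hat f$ such that, with probability at least $2/3$,*
$$\mathcal E(\hat f)-\mathcal E(f^*)\le100\,B/\sqrt n .$$
*In particular, excess risk $\varepsilon\le1/2$ costs $O(B^3\varepsilon^{-2}\log(B/\varepsilon))$ queries.*
2. *For $B\ge12$ and $\varepsilon\le1/160$, excess risk $\varepsilon$ requires $cB^3/\varepsilon^2$ queries, whatever the sample size.*

### 3.3 Support Vector Machines

Here the sample is arbitrary, with labels $y_i=\pm1$. The target is
$$f_\lambda=\arg\min_{f\in\mathcal H}F(f),\qquad F(f)=\frac\lambda2\|f\|^2+\frac1n\sum_{i=1}^n(1-y_if(x_i))_+ .$$
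We call $\hat f$ *$\varepsilon$-accurate* if $\|\hat f-f_\lambda\|_{\rm op}\le\varepsilon$. Equivalently, the two decision functions differ by at most $\varepsilon$ on every test state.

**Theorem 3.6 (Query Complexity, SVM).** *Let $n\ge8$ and $\max\{\lambda,\lambda\varepsilon^2\}\le1/160$, and put $n_*=(\lambda\varepsilon)^{-2}$.*

1. *An $\varepsilon$-accurate expansion can be found with probability at least $2/3$ from $C\lambda^{-7/2}\varepsilon^{-4}\log n_*$ plain queries. It can also be found from $\tilde O(n\lambda^{-2}\varepsilon^{-2})$ superposed queries.*
2. *At least $c\min\{n,n_*\}\,\lambda^{-3/2}\varepsilon^{-2}$ queries are required.*

Thus the complexity is $\tilde\Theta(\lambda^{-7/2}\varepsilon^{-4})$ for $n\ge n_*$. For fixed $\lambda$ and all $n$, it is $\tilde\Theta(\min\{n\varepsilon^{-2},\varepsilon^{-4}\})$.

### 3.4 Many Predictions

**Theorem 3.7 (Query Complexity, Prediction).** *Let $8\varepsilon\le B\le L\le B^2/\varepsilon$. Suppose we are given $M$ test inputs and an expansion $f=\sum_ia_i\phi_{x_i}$ with $\|a\|_1\le L$ and $\|f\|\le B$. Estimating all $M$ values of $f$ to accuracy $\varepsilon$, with probability at least $2/3$, has complexity*
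$$\tilde\Theta\Big(\frac{MB+\sqrt M\,L}{\varepsilon}\Big)$$
*in superposed queries.*

## 4 Discussion of Results

**General comments.** The register represents $f$ by about $\|f\|^2/\tau^2$ indistinguishable particles. A particle does not record which example created it, so updates that cancel in $\mathcal H$ also cancel in the register. Moving the register a unit distance along one feature costs about the square root of the particle number.

Because $K$ is real, all reads commute. They disturb only the conjugate variables, which are never read. This disturbance does add particles, which explains the term $\tau\sqrt R/\sigma$ in Theorem 3.1.

**Comparison to optimal inference.** One could run the same recursions and recompute each prediction with the routine of [9]. The middle column below multiplies the number of steps by the cost of that routine, at the precision of our reads.

| Task | Recomputing each prediction | Optimal, up to logarithms |
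|---|---|---|
| Hinge risk | $B^4/\varepsilon^4$ | $B^3/\varepsilon^3$ |
| Least squares risk | $B^4/\varepsilon^3$ | $B^3/\varepsilon^2$ |
| SVM, $n\ge n_*$ | $\lambda^{-4}\varepsilon^{-4}$ | $\lambda^{-7/2}\varepsilon^{-4}$ |
| $M$ predictions | $ML/\varepsilon$ | $(MB+\sqrt ML)/\varepsilon$ |

For $M=1$, Theorem 3.7 agrees with [9] up to logarithms. For least squares with fixed $B$, training takes $O(\log n)$ queries per example.

**Comparison to other training methods.** The bounds of [8, 13] use only shots, and therefore need less from the hardware. In [8], accuracy is measured on the training inputs. Our upper bounds imply that guarantee, while our SVM lower bound concerns all test states. The algorithms of [12, 17] assume quantum access to classically stored data vectors. Classical lower bounds for computing kernel expansions from exact kernel values appear in [6].

**Techniques from earlier work.** Our reads are back-action-evading measurements in the sense of [5]. Storing trainable parameters in oscillators was proposed in [22], and truncation errors for bosonic dynamics are studied in [21]. We use the Hamiltonian simulation theorem of [10, 14] and the SGD arguments of [15, 16, 19]. The lower bounds use the adversary method [2] in continuous time [7], and Lemma D.1 is a version of the tomography lower bound in [4].

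**Remarks on scope.** We count queries and make no claim of optimal gate complexity. The register needs long-lived memory: $O(n\log n)$ slots for Theorem 3.3 and $O(B\sqrt n\log n)$ for Theorem 3.5, each of $2\lceil\log_2D\rceil$ qubits. The training lower bounds concern learners that output kernel expansions.

Two questions remain. We do not know whether complex feature maps can be handled at the same cost without conjugate queries. For $n<n_*$, the bounds of Theorem 3.6 differ by a factor of at most $\lambda^{-1/2}$, up to logarithms.

# Appendix

## A First Results

The complexification of $\mathcal H$ is $E=\mathbb C^D\otimes\mathbb C^D$. In this space,
$$\phi_x=\psi_x\otimes\overline{\psi_x}=\big(U(x)\otimes\overline{U(x)}\big)|00\rangle,$$
so two queries prepare $\phi_x$.

Let $\mathcal F=\bigoplus_{j\ge0}\mathrm{Sym}^j(E)$ be the bosonic Fock space, with vacuum $\Omega$ and number operator $N$. For $z\in E$ and $\Psi\in\mathrm{Sym}^j(E)$, the creation operator is $\mathsf a^*(z)\Psi=\sqrt{j+1}\,\mathrm{Sym}(\Psi\otimes z)$, where $\mathrm{Sym}$ is the orthogonal projection onto symmetric tensors. Its adjoint is $\mathsf a(z)$. The Weyl operators are
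$$W(z)=e^{G(z)},\qquad G(z)=\mathsf a^*(z)-\mathsf a(z).$$

We use the following standard facts. Up to a phase, $W(z)W(z')=W(z+z')$. In an orthonormal basis of $\mathcal H$, we have $\mathsf a_iW(z)=W(z)(\mathsf a_i+z_i)$. Setting $\mathsf a_i=u_i/2+\partial_i$ identifies $\mathcal F$ with $L^2(\mathcal H)$. Then $\Omega^2$ is the standard normal density, and for $h\in\mathcal H$,
$$(W(h)\Psi)(u)=\Psi(u-2h),\qquad (W(ih)\Psi)(u)=e^{i\langle u,h\rangle}\Psi(u). \tag{2}$$
All vectors to which we apply unbounded operators are Schwartz functions. For these, define
$$|\Psi|_m^2=\sum_{i_1,\dots,i_m}\|\mathsf a_{i_1}\cdots\mathsf a_{i_m}\Psi\|^2=\langle\Psi,N(N-1)\cdots(N-m+1)\Psi\rangle .$$

**Lemma A.1.** *We have $|W(z)\Omega|_m=\|z\|^m$ and*
$$|W(z)\Psi|_m\le\sum_{j=0}^m\binom mj\|z\|^{m-j}|\Psi|_j .$$

*Proof.* Move $W(z)$ to the left and expand $\prod_l(\mathsf a_{i_l}+z_{i_l})$. A term with $j$ annihilators has $\ell^2$-norm $\|z\|^{m-j}|\Psi|_j$ over the indices. The triangle inequality gives the bound. For $\Psi=\Omega$, only the term with $j=0$ survives. ∎

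Let $\Pi$ be the projection onto $\mathcal F_k=\bigoplus_{j\le k}\mathrm{Sym}^j(E)$, and put $W_k(z)=\exp(\Pi G(z)\Pi)$. This operator preserves $\mathcal F_k$ and is the identity on its complement.

**Lemma A.2 (Truncation).** *For $m\ge1$ and $k\ge2m$,*
$$\|(W(z)-W_k(z))\Psi\|\le6\|z\|\sqrt k\,(2/k)^{m/2}\max_{t\in[0,1]}|W(tz)\Psi|_m .$$

*Proof.* Write $G=G(z)$ and $G_k=\Pi G\Pi$. By Duhamel's formula, the left side is at most $\int_0^1\|(G-G_k)W(tz)\Psi\|\,dt$.

The operator $G-G_k$ vanishes on states with fewer than $k$ particles. Both $\|G\Phi\|$ and $\|G_k\Phi\|$ are at most $2\|z\|\,\|(N+1)^{1/2}\Phi\|$. Hence
$$\|(G-G_k)\Phi\|\le4\|z\|\,\|(N+1)^{1/2}1_{N\ge k}\Phi\|.$$
For $j\ge k\ge2m$,
$$\frac{j+1}{j(j-1)\cdots(j-m+1)}\le2j(2/j)^m\le2k(2/k)^m .$$
So the last norm is at most $\sqrt{2k}\,(2/k)^{m/2}|\Phi|_m$. ∎

We say that a unitary *block-encodes* an operator if that operator is its block with all ancillas in the state $|0\rangle$. We use the following theorem [10, 14]. Given a block-encoding of a Hermitian contraction $H$, one can block-encode an operator within $\eta$ of $e^{isH}$ with $O(|s|+\log(1/\eta))$ controlled calls to the encoding and its inverse.

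**Lemma A.3 (One Displacement).** *For $t\in\mathbb C$, there is a circuit with $O(|t|\sqrt k+m)$ plain queries that maps each $\Psi\otimes|0\rangle$, with $\Psi\in\mathcal F_k$, to within $2^{-m}\|\Psi\|$ of $W_k(t\phi_x)\Psi\otimes|0\rangle$. With superposed queries, $\phi_x$ may be replaced by any expansion $\sum_ia_i\phi_{x_i}$ with $\|a\|_1\le1$.*

*Proof.* Consider the linear map on $\mathcal F_k\otimes E$ given by
$$\Psi\otimes z\mapsto k^{-1/2}\,\Pi\mathsf a^*(z)\Psi\otimes|00\rangle .$$
On $\mathrm{Sym}^j(E)\otimes E$ with $j<k$, it applies $\sqrt{(j+1)/k}$ times an orthogonal projection and appends $|00\rangle$. For $j=k$ it vanishes. The images for different $j$ are orthogonal, so the map is a contraction. It therefore has a unitary dilation, which does not depend on $U$.

Preceding this dilation by $U(x)\otimes\overline{U(x)}$ block-encodes $A=k^{-1/2}\Pi\mathsf a^*(\phi_x)\Pi$. Since $\mathsf a^*$ is linear, a linear combination of unitaries gives the same for an expansion with $\|a\|_1\le1$, using two superposed queries.

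For $t\neq0$, one more control qubit gives a block-encoding of $H=(tA-\bar tA^*)/(2i|t|)$. On $\mathcal F_k$ we have $W_k(t\phi_x)=e^{isH}$ with $s=2|t|\sqrt k$. Apply the simulation theorem with $\eta=4^{-m}/2$. A unitary whose block is within $\eta$ of a unitary agrees with it to within $\sqrt{2\eta}$ on unit vectors $\Psi\otimes|0\rangle$. ∎

## B Realizing the Register

We prove Theorem 3.1 in three steps.

### B.1 An Exact Realization

Start in the state $\Omega$. For $\mathrm{Write}(x,c)$, apply $W(c\phi_x/2\tau)$.

For $\mathrm{Read}(x)$, prepare an auxiliary system $L^2(\mathbb R)$, the pointer, with positive wave function $\chi$, where $\chi^2$ is the $\mathcal N(0,\sigma^2)$ density. Its momentum $\kappa$ has law $\mathcal N(0,1/(4\sigma^2))$. Apply $W(-i\tau\kappa\phi_x)$ controlled by $\kappa$, and measure the position of the pointer. By (2), the outcome $v$ multiplies the wave function of the register by $\chi(v-\tau\langle u,\phi_x\rangle)$.

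Fix a time in the program. Let $x_1,\dots,x_j$ be the inputs read so far and $v=(v_1,\dots,v_j)$ the outcomes. Let $f$ be the sum of all writes so far, let $f^{(l)}$ be that sum at the $l$-th read, and put $e_l=v_l-f^{(l)}(x_l)$. By (2) and induction, the unnormalized state is
$$\Psi_v=W(f/2\tau)\,\Psi^0_e,\qquad \Psi_e^0(u)=\Omega(u)\prod_{l\le j}\chi\big(e_l-\tau\langle u,\phi_{x_l}\rangle\big). \tag{3}$$
The density of $v$ is therefore
$$\|\Psi_v\|^2=\mathbb E_\xi\prod_{l\le j}\chi^2\big(v_l-f^{(l)}(x_l)-\xi(x_l)\big).$$
This is exactly the law defined in Section 2.2.

### B.2 Bounding the Particle Number

Since $f^{(l)}$ depends only on $v_1,\dots,v_{l-1}$, the map $v\mapsto e$ preserves Lebesgue measure.

The vectors $\Psi_e^0$ are those produced by performing the reads alone. Tracing out the pointers in the momentum basis gives
$$\int|\Psi_e^0\rangle\langle\Psi_e^0|\,de=\mathbb E\,W(Z)|\Omega\rangle\langle\Omega|W(Z)^*,\qquad Z=-i\tau\sum_{l\le j}\kappa_l\phi_{x_l},$$
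with independent momenta $\kappa_l$. Here we use that the inputs are fixed in advance.

The variable $\|Z\|^2$ is a nonnegative combination of squared standard normals, with mean at most $R\tau^2/(4\sigma^2)$. Jensen's inequality gives $\mathbb E\|Z\|^{2p}\le(2p)^p(\mathbb E\|Z\|^2)^p$. By Lemma A.1,
$$\Big(\int|\Psi_e^0|_p^2\,de\Big)^{1/2}\le r_0^{\,p}\qquad(0\le p\le m),\qquad r_0=\frac{\tau\sqrt{mR}}{\sigma}.$$
Put
$$r_1=\frac B{2\tau}+\frac{\tau\sqrt m}\sigma,\qquad r=\sqrt m\Big(1+\frac B\tau+\frac{2\tau\sqrt R}\sigma\Big)\ge r_0+r_1 .$$
Lemma A.1 and Minkowski's inequality now yield
$$\Big(\int\sup_{\|z\|\le r_1}|W(z)\Psi_e^0|_m^2\,de\Big)^{1/2}\le r^m . \tag{4}$$

### B.3 The Algorithm and Its Error

Let $m=\lceil C_0\log(\Gamma/\delta)\rceil$ for a large absolute constant $C_0$, and let $k=\lceil8r^2\rceil\ge2m$. The algorithm follows Section B.1 on $\mathcal F_k$, with each Weyl operator replaced by the circuit of Lemma A.3. It aborts if the absolute values of the coefficients would sum to more than $L$.

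In a read, it acts only when $|\kappa|\le\sqrt m/\sigma$. On this interval it rounds $\kappa$ to a grid so fine that $W_k$ changes by at most $2^{-m}$. The finitely many resulting circuits are padded to a common schedule of controlled queries and run under the control of $\kappa$.

A write costs $O(|c|\sqrt k/\tau+m)$ queries, and a read costs $O(\tau\sqrt{mk}/\sigma+m)$. The total is $O(m\Gamma)$, as claimed.

To bound the error, extend the circuits by the identity on the complement of $\mathcal F_k$. Let $p_j$ be the probability of $\mathcal A$ when the first $j$ operations are exact and the others are approximate. We must bound $|p_J-p_0|$.

The experiments defining $p_{j-1}$ and $p_j$ differ only in operation $j$, which is applied to the state (3). Only histories that are $(B,L)$-bounded up to and including this operation can lead to $\mathcal A$. So $|p_j-p_{j-1}|$ is at most twice the distance between the exact and approximate vectors before measurement, taken in $L^2(dv)$ over these histories.

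In a read, the event $|\kappa|>\sqrt m/\sigma$ has probability at most $e^{-2m}$, so it contributes at most $2e^{-m}$ to this distance. In all other cases the operation is $W(z)$ with $\|z\|\sqrt k\le Cm\Gamma$. For $t\in[0,1]$, the vector $W(tz)\Psi_v$ equals $W(z')\Psi_e^0$ up to a phase, with $\|z'\|\le r_1$. For a write, this uses the convexity of the ball of radius $B$.

We have $(2/k)^{m/2}r^m\le2^{-m}$. Lemmas A.2 and A.3, together with (4), therefore bound the distance by $Cm\Gamma2^{-m}$. Summing over $J\le\Gamma$ operations gives
$$|p_J-p_0|\le Cm\Gamma^22^{-m}\le\delta . \qquad∎$$

## C Upper Bounds

In each proof we analyze the classical register. We then apply Theorem 3.1 with $\delta=1/10$, conditionally on the examples, to the set of bounded runs whose output is accurate. We write $e_t=\xi(x_t)+\sigma g_t$ for the error of the $t$-th read.

### C.1 Lipschitz Losses

*Proof of Theorem 3.3, part 1.* Run (1) with $\gamma=\sigma=\tau=B/\sqrt n$. We control the norm by a stopping rule, based on the observable quantity
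$$S_t=\sum_{j\le t}(2c_jv_j+c_j^2).$$
Let $\hat n$ be the first $t$ with $S_t\ge1600B^2$, or $n$ if there is none. After time $\hat n$, set all coefficients to zero. The output is $\hat f=\hat n^{-1}\sum_{t=1}^{\hat n}f_{t-1}$.

Since $\mathbb E|e_t|\le2\gamma$, with probability at least $9/10$ we have $\sum_{t\le n}|e_t|\le20\gamma n$. We work on this event. From $\|f_t\|^2=\sum_{j\le t}(2c_jf_{j-1}(x_j)+c_j^2)$ we obtain
$$\big|S_t-\|f_t\|^2\big|\le40B^2 .$$
Hence $\|f_t\|\le41B$ for $t<\hat n$, and $\|f_{\hat n}\|\le42B$. If $\hat n<n$, then also $\|f_{\hat n}\|\ge39B$.

Let $f^*$ minimize the risk over the ball of radius $B$. By Assumption 3.2,
$$\Delta_t:=\ell(f_{t-1}(x_t),y_t)-\ell(f^*(x_t),y_t)\le\ell'(v_t,y_t)\,(f_{t-1}-f^*)(x_t)+2|e_t| .$$
Expanding $\|f_t-f^*\|^2$ and summing gives
$$\sum_{t\le\hat n}\Delta_t\le\frac{B^2-\|f_{\hat n}-f^*\|^2}{2\gamma}+\frac{\gamma n}2+40\gamma n=B\sqrt n\Big(41-\frac{\|f_{\hat n}-f^*\|^2}{2B^2}\Big).$$

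Consider the filtration generated by $\xi$ and the first $t$ examples and reads. The variables
$$\big(\mathcal E(f_{t-1})-\mathcal E(f^*)-\Delta_t\big)\,1\{\|f_{t-1}\|\le41B\}$$
are martingale differences with variance at most $(42B)^2$. By Kolmogorov's inequality, with probability at least $15/16$ all their partial sums are at most $168B\sqrt n$. On both events, convexity gives
$$\hat n\big(\mathcal E(\hat f)-\mathcal E(f^*)\big)\le B\sqrt n\Big(209-\frac{\|f_{\hat n}-f^*\|^2}{2B^2}\Big).$$
If $\hat n=n$, this is the claim. If $\hat n<n$, then $\|f_{\hat n}-f^*\|\ge38B$ and the right side is negative.

The run is $(42B,\gamma n)$-bounded, so $\Gamma=O(n^{3/2})$. The total failure probability is at most $\frac1{10}+\frac1{16}+\frac1{10}<\frac13$. ∎

### C.2 Least Squares

*Proof of Theorem 3.5, part 1.* Take $\gamma=B/\sqrt n\le\frac14$, $\sigma=1$, $\tau^2=\gamma$ and $c_t=-\gamma(v_t-y_t)$. The output is $\hat f=n^{-1}\sum_{t=1}^nf_{t-1}$.

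Write $h_t=f_t-f^*$, and let $\|\cdot\|_\rho$ be the $L^2$ norm under the input distribution. Then
$$v_t-y_t=(h_{t-1}+\xi)(x_t)+\zeta_t,\qquad\zeta_t=f^*(x_t)-y_t+g_t .$$
Optimality of $f^*$ gives $\mathbb E[\zeta_t\phi_{x_t}]=0$ and $\mathbb E\zeta_t^2\le2$. It also gives $\mathcal E(f)-\mathcal E(f^*)=\|f-f^*\|_\rho^2$ for all $f$. Conditionally on $\xi$ and the past,
$$\mathbb E_{t-1}(v_t-y_t)^2\le2\|h_{t-1}\|_\rho^2+2\|\xi\|_\rho^2+2 . \tag{5}$$
Using $-2\langle h+\xi,h\rangle_\rho\le\|\xi\|_\rho^2-\|h\|_\rho^2$ and $\gamma\le\frac14$, we find
$$\mathbb E_{t-1}\|h_t\|^2\le\|h_{t-1}\|^2-\frac\gamma2\|h_{t-1}\|_\rho^2+2\gamma\|\xi\|_\rho^2+2\gamma^2 .$$
Thus
$$Y_t=\|h_t\|^2+\frac\gamma2\sum_{j\le t}\|h_{j-1}\|_\rho^2+(n-t)\big(2\gamma\|\xi\|_\rho^2+2\gamma^2\big)$$
is a nonnegative supermartingale. Since $\mathbb E\|\xi\|_\rho^2=\gamma$, we have $\mathbb EY_0\le5B^2$.

By the maximal inequality, $\max_tY_t\le50B^2$ with probability at least $9/10$. On this event, $\|f_t\|\le9B$ for all $t$, and $\|\hat f-f^*\|_\rho^2\le100B^2/(\gamma n)=100\gamma$.

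Moreover, $\mathbb EY_n\le5B^2$ and (5) give $n^{-1}\sum_t\mathbb E(v_t-y_t)^2\le22\gamma+2\le9$. So $\sum_t|c_t|\le30\gamma n$ with probability at least $9/10$.

On both events the run is $(9B,30\gamma n)$-bounded. Since $B/\tau=\tau\sqrt n\ge1$, we have $\Gamma=O(n+\tau^2n^{3/2})=O(Bn)$. The total failure probability is at most $3/10$. ∎

### C.3 Support Vector Machines

*Proof of Theorem 3.6, part 1.* **Plain queries.** We run Pegasos [19] for $T=\lceil80n_*\rceil$ steps with $\sigma=\tau=1$. The examples $(x_t,y_t)$ are drawn independently and uniformly from the sample. The register holds
$$h_t=h_{t-1}+b_ty_t\phi_{x_t},\qquad b_t=1\{y_tv_t<\lambda(t-1)\},$$
and the iterate is $f_t=h_t/(\lambda t)$. For $t\ge2$ we have $f_t=f_{t-1}-G_t/(\lambda t)$, where $G_t=\lambda f_{t-1}-b_ty_t\phi_{x_t}$ has norm at most $2$.

Put $m_t=y_tf_{t-1}(x_t)$ and $m_t^*=y_tf_\lambda(x_t)$. Checking both values of $b_t$ shows that
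$$b_t(1-m_t)\ge(1-m_t)_+-\frac{|e_t|}{\lambda(t-1)},\qquad b_t(1-m_t^*)\le(1-m_t^*)_+ .$$
Let $d_t=\mathbb E\|f_t-f_\lambda\|^2$. Using $\mathbb E|e_t|\le2$ and the strong convexity of $F$,
$$\mathbb E\langle G_t,f_{t-1}-f_\lambda\rangle\ge\mathbb EF(f_{t-1})-F(f_\lambda)+\frac\lambda2d_{t-1}-\frac2{\lambda(t-1)}\ge\lambda d_{t-1}-\frac2{\lambda(t-1)} .$$
Expanding $\|f_t-f_\lambda\|^2$ gives
$$t(t-1)d_t\le(t-1)(t-2)d_{t-1}+8/\lambda^2 .$$
Hence $d_T\le8/(\lambda^2T)\le\varepsilon^2/10$. With probability at least $9/10$, we therefore have $\|f_T-f_\lambda\|_{\rm op}\le\|f_T-f_\lambda\|\le\varepsilon$.

The definition of $b_t$ also gives $\|h_t\|^2\le\|h_{t-1}\|^2+2\lambda(t-1)+2|e_t|+1$. Since $\lambda T\ge80$, with probability at least $9/10$,
$$\max_t\|h_t\|^2\le\lambda T^2+41T\le2\lambda T^2 .$$
The run is then $(\sqrt{2\lambda}\,T,T)$-bounded, and $\Gamma=O(\sqrt\lambda\,T^2)=O(\lambda^{-7/2}\varepsilon^{-4})$. The total failure probability is at most $3/10$.

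**Superposed queries.** We use the following result of [4]. Given a unitary that prepares a purification of an $n$-dimensional density matrix, $\tilde O(n/\eta)$ controlled calls to it and its inverse yield an estimate within $\eta$ in operator norm, with probability at least $2/3$.

Two queries prepare $n^{-1/2}\sum_i|i\rangle\otimes\phi_{x_i}$, which purifies $\mathbf K/n$, where $\mathbf K$ is the Gram matrix. The dual SVM objective on $[0,1]^n$ is
$$\mathcal D(p)=\frac1n\sum_ip_i-\frac\lambda2\|f_p\|^2,\qquad f_p=\frac1{\lambda n}\sum_ip_iy_i\phi_{x_i}.$$
Replacing $\mathbf K/n$ by the real part of its estimate changes $\mathcal D$ uniformly by at most $\eta/(2\lambda)$. Let $\hat p$ maximize the modified objective. First-order optimality of the exact maximizer gives
$$\frac\lambda2\|f_{\hat p}-f_\lambda\|^2\le\max\mathcal D-\mathcal D(\hat p)\le\frac\eta\lambda .$$
Taking $\eta=(\lambda\varepsilon)^2/2$ finishes the proof. ∎

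### C.4 Many Predictions

*Proof of the upper bound in Theorem 3.7.* By the last sentence of Lemma A.3, the proof of Theorem 3.1 also covers a single write in the direction $f/L$ with coefficient $L$, using superposed queries.

Read all test inputs, perform this write, read them again, and subtract. The vector $\xi$ cancels, so each estimate has error $\mathcal N(0,2\sigma^2)$. With $\sigma=\varepsilon/(2\sqrt{\log(20M)})$, all errors are at most $\varepsilon$ with probability at least $19/20$.

Choose $\tau^2=B\sigma/\sqrt M$. Then $B/\tau=\tau\sqrt M/\sigma\ge1$, and $\Gamma=O((MB+\sqrt ML)/\sigma)$. ∎

## D Lower Bounds

### D.1 A General Result

A *family of radius $\theta$* consists of a finite set $\mathcal X_0$ of base points and vectors
$$z_s(x)=b(x)+\sum_{j=1}^ds_ju_j(x)\in\mathbb R^p,\qquad s\in\{\pm1\}^d,\quad x\in\mathcal X_0 .$$
For each $x$ we require that the $u_j(x)$ are pairwise orthogonal, and that
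$$\sum_j\|u_j(x)\|^2\le\theta^2,\qquad\|b(x)\|^2+\sum_j\|u_j(x)\|^2\le\frac14 . \tag{6}$$
The inputs are the triples $(x,o,\iota)\in\mathcal X_0\times\{\pm1\}^2$, with states
$$\psi_s(x,o,\iota)=\tfrac1{\sqrt2}\oplus o\,z_s(x)\oplus\iota\,z_{-s}(x)\oplus\iota\,\nu(x)\ \in\ \mathbb R\oplus\mathbb R^p\oplus\mathbb R^p\oplus\mathbb R .$$
Here $\nu(x)^2=\frac12-2\|b(x)\|^2-2\sum_j\|u_j(x)\|^2$. By the parallelogram law, these are unit vectors.

**Lemma D.1.** *There are real feature maps $U_s$ preparing these states with the following property. Let $s$ be uniform, and let an algorithm output $\hat s\in\{\pm1\}^d$ after at most $d/(800\theta)$ superposed queries. Then, with probability greater than $1/3$, more than $d/10$ coordinates of $\hat s$ are wrong.*

*Proof.* Fix an input and write $\psi_s=\psi^\circ+\sum_js_jv_j$, where
$$\psi^\circ=\tfrac1{\sqrt2}\oplus ob\oplus\iota b\oplus\iota\nu,\qquad v_j=0\oplus ou_j\oplus(-\iota u_j)\oplus0 .$$
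These $d+1$ vectors are pairwise orthogonal. Define $\omega\in[0,\pi/4]$ by $\sin^2\omega=\sum_j\|v_j\|^2$. Then $\omega\le2\theta$.

Let hats denote normalization, with $\hat0=0$. Put $\omega_j=\omega\|v_j\|/\sin\omega$, so that $\sum_j\omega_j^2=\omega^2$, and define
$$X_j=\omega_j\big(\hat v_j\hat\psi^{\circ\top}-\hat\psi^\circ\hat v_j^\top\big),\qquad R_j=\omega\,\hat v_j\hat v_j^\top+\frac{\omega_j^2}\omega\,\hat\psi^\circ\hat\psi^{\circ\top}.$$
If $\omega=0$, set $X_j=R_j=0$.

The matrix $X_s=\sum_js_jX_j$ generates a rotation by $\omega$, and $e^{X_s}\hat\psi^\circ=\psi_s$. Define $U_s=e^{X_s}U^\circ$, where $U^\circ$ is a fixed orthogonal matrix sending $|0\rangle$ to $\hat\psi^\circ$. The arithmetic–geometric mean inequality and orthogonality give
$$2|\langle\Psi,X_j\Psi'\rangle|\le\langle\Psi,R_j\Psi\rangle+\langle\Psi',R_j\Psi'\rangle,\qquad\sum_jR_j\preceq2\theta I . \tag{7}$$
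Both inequalities persist after taking direct sums over inputs and controls, and tensoring with a workspace.

Defer all measurements, and let $\Psi_s$ be the state of the algorithm. Let $s^j$ be $s$ with coordinate $j$ flipped, and put
$$\Phi=\frac1d\sum_j\mathbb E_s\operatorname{Re}\langle\Psi_s,\Psi_{s^j}\rangle .$$
Initially $\Phi=1$, and unitaries independent of $s$ preserve it. Up to such unitaries, a query is evolution under $\pm X_s$ for unit time. Since $X_{s^j}-X_s=-2s_jX_j$ and $s^j$ is uniform, (7) bounds the rate of change of $\Phi$ by
$$\frac2d\,\mathbb E_s\sum_j\langle\Psi_s,R_j\Psi_s\rangle\le\frac{4\theta}d .$$
At the end, therefore, $\Phi\ge1-1/200$.

The trace distance between $\Psi_s$ and $\Psi_{s^j}$, averaged over $s$ and $j$, is then at most $\sqrt{2(1-\Phi)}\le1/10$. So the expected fraction of wrong coordinates is at least $0.45$. This fraction exceeds $0.1$ with probability at least $0.35/0.9>1/3$. ∎

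**Reduction to linear prediction.** For $f\in\mathcal H$, let $w(f)\in\mathbb R^p$ be $\sqrt2$ times the real part of the block of $f$ joining the first two summands. For $w\in\mathbb R^p$, let $f_w$ be the symmetric matrix with $w/\sqrt2$ in that block and its transpose, and zeros elsewhere. Direct computation gives
$$\frac14\sum_{o,\iota}o\,f(x,o,\iota)=\langle w(f),z_s(x)\rangle,\qquad f_w(x,o,\iota)=o\,\langle w,z_s(x)\rangle,$$
$$\|f_w\|=\|w\|,\qquad\|f\|\ge\|w(f)\|,\qquad\|f\|_{\rm op}\ge\|w(f)\|/\sqrt2 . \tag{8}$$

If a base point $x$ has label $y$, we give $(x,o,\iota)$ the label $oy$, with $o$ and $\iota$ uniform. The hinge and squared losses are convex and satisfy $\ell(-v,-y)=\ell(v,y)$. By Jensen's inequality, the risk of $f$ is at least the risk of the linear predictor $w(f)$ on the base problem, with equality for $f=f_w$.

Finally, $w(\phi_{(x,o,\iota)})=o\,z_s(x)$. Any output $\hat f$ therefore satisfies
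$$\hat w:=w(\hat f)=\sum_{x\in\mathcal X_0}a(x)\,z_s(x), \tag{9}$$
where the numbers $a(x)$ can be computed from the output alone.

In all instances below, the law of the sample does not depend on $s$. We compute a guess $\hat s$ from the output and show that the output is inaccurate whenever more than $d/10$ guesses are wrong. Lemma D.1 then gives $Q>d/(800\theta)$.

### D.2 Hinge Loss and Support Vector Machines

Both proofs use base points $(j,c)\in\{1,\dots,d\}\times\{\pm1\}$ with uniform weights. With $\mathbf e_0,\dots,\mathbf e_d$ the standard basis of $\mathbb R^{d+1}$, let
$$z_s(j,c)=c\varrho\,\mathbf e_j+\beta(1-cs_j\vartheta)\,\mathbf e_0 . \tag{10}$$
This is a family of radius $\theta=\beta\vartheta$, provided $\varrho^2+\beta^2(1+\vartheta^2)\le\frac14$. We identify $s$ with $\sum_{j\ge1}s_j\mathbf e_j$.

By (9), $\hat w_j=\varrho(a(j,1)-a(j,-1))$ is determined by the output for $j\ge1$. We guess $\hat s_j=\operatorname{sign}\hat w_j$, with $\operatorname{sign}0=1$.

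*Proof of Theorem 3.3, part 2.* Take
$$\varrho=\tfrac14,\qquad\beta=2/B,\qquad\vartheta=60\varepsilon,\qquad d=\lfloor B^2/(32\vartheta^2)\rfloor .$$
Let each base label be $+1$ with probability $2/3$. The expected hinge loss of a prediction $v$ satisfies
$$\tfrac23(1-v)_++\tfrac13(1+v)_+\ge\tfrac23+\tfrac13|v-1|,$$
with equality at $v=1$. The vector $w^*=\mathbf e_0/\beta+4\vartheta s$ predicts $1$ everywhere, and $\|w^*\|^2\le B^2/4+B^2/2$. So the excess risk is at least one third of the average absolute value of
$$\langle\hat w,z_s(j,c)\rangle-1=(\beta\hat w_0-1)+c\,\big(\hat w_j/4-s_j\vartheta\beta\hat w_0\big).$$

The average of $|A+cA'|$ over $c=\pm1$ is $\max\{|A|,|A'|\}$. If $\beta\hat w_0<\frac12$, the excess risk thus exceeds $\frac16$. Otherwise, the second bracket has absolute value at least $\vartheta/2$ for every wrong guess. More than $d/10$ wrong guesses then give excess risk greater than $\vartheta/60=\varepsilon$.

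Hence $Q>d/(800\beta\vartheta)=\Omega(B^3/\varepsilon^3)$. ∎

*Proof of Theorem 3.6, part 2.* Let $d=\lfloor\min\{n/8,\ n_*/2560\}\rfloor\ge1$. The sample contains each of the $8d$ inputs $\lfloor n/8d\rfloor$ times, with base label $+1$. This uses $n'\ge n/2$ examples.

The remaining examples share one additional input, whose state is orthogonal to all others and whose unitary does not depend on $s$. That input decouples from the objective. By (8) and uniqueness of the minimizer, $w(f_\lambda)$ solves the base SVM with parameter $\mu=\lambda n/n'\in[\lambda,2\lambda]$.

In (10), choose
$$\vartheta=40\mu\varepsilon^2\le\tfrac12,\qquad\beta^2=\frac{2\mu}{1-\vartheta}\le8\lambda,\qquad\varrho^2=2\mu\vartheta d\le\tfrac18 .$$
Then (6) holds. Consider
$$w^*=\frac1{2d\mu}\sum_jz_s(j,s_j)=\frac1{2\mu}\Big(\beta(1-\vartheta)\,\mathbf e_0+\frac\varrho d\,s\Big).$$
Every base point has margin $\langle w^*,z_s(j,c)\rangle=(1-cs_j\vartheta)+cs_j\vartheta=1$. The multipliers $1\{c=s_j\}$ lie in $[0,1]$, so they certify that $w^*$ is optimal.

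For $j\ge1$ we have $(w_j^*)^2=\vartheta/(2\mu d)=20\varepsilon^2/d$. More than $d/10$ wrong guesses give $\|\hat w-w^*\|^2>2\varepsilon^2$. By (8), this implies $\|\hat f-f_\lambda\|_{\rm op}>\varepsilon$.

Hence $Q>d/(800\beta\vartheta)=\Omega(\min\{n,n_*\}\lambda^{-3/2}\varepsilon^{-2})$. ∎

### D.3 Least Squares

*Proof of Theorem 3.5, part 2.* Put
$$\vartheta^2=160\varepsilon,\qquad d=\Big\lfloor\frac{B^2}{128\vartheta^2}\Big\rfloor,\qquad t=\frac\vartheta{\sqrt{2d}},\qquad\varsigma=\frac1{8\sqrt{2d}} .$$
The base points are the triples $(i,c,y)\in\{1,\dots,2d\}\times\{\pm1\}^2$, uniformly distributed and with label $y$. With $\tilde s=(s,s)$ and $\Sigma=\operatorname{diag}(\varsigma I_d,2\varsigma I_d)$, define
$$\zeta=\sqrt{2d}\,c\,\mathbf e_i+yt\tilde s,\qquad z_s=\Sigma\zeta .$$
Here $\|b\|\le\frac14$ and $u_j=yt\varsigma(\mathbf e_j+2\mathbf e_{d+j})$. So (6) holds with $\theta=2\vartheta\varsigma$.

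We have $\mathbb E\zeta\zeta^\top=I+t^2\tilde s\tilde s^\top$ and $\mathbb E\,y\zeta=t\tilde s$. The optimal linear predictor therefore satisfies
$$\Sigma w^*=\alpha t\tilde s,\qquad\alpha=(1+\vartheta^2)^{-1}\in[\tfrac12,1].$$
Since $\|w^*\|\le\vartheta/\varsigma\le B$, Assumption 3.4 holds. The excess risk is at least $\|\Sigma\hat w-\alpha t\tilde s\|^2$.

By (9), $\Sigma\hat w=V+Yt\,\Sigma^2\tilde s$, where the vector $V$ and the scalar $Y=\sum a(i,c,y)\,y$ are determined by the output. Put $q=Y\varsigma^2$. Coordinates $j$ and $d+j$ contribute
$$\mathrm{err}_j(s_j)=\big\|(V_j,V_{d+j})+s_jt\,(q-\alpha,\ 4q-\alpha)\big\|^2 .$$
No value of $q$ removes the dependence on $s_j$ from both coordinates. Indeed,
$$\mathrm{err}_j(1)+\mathrm{err}_j(-1)\ge2t^2\big[(q-\alpha)^2+(4q-\alpha)^2\big]\ge\tfrac{18}{17}\,t^2\alpha^2\ge t^2/4 .$$

Let $\hat s_j$ minimize $\mathrm{err}_j$. Each wrong guess contributes at least $t^2/8$. More than $d/10$ wrong guesses give excess risk greater than $dt^2/80=\varepsilon$.

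Hence $Q>d/(800\theta)=\Omega(d^{3/2}/\vartheta)=\Omega(B^3/\varepsilon^2)$. ∎

### D.4 Many Predictions

*Proof of the lower bound in Theorem 3.7.* For a base point $x_0$ and a number $A>0$, consider the expansion
$$f=\frac A4\sum_{o,\iota}o\,\phi_{(x_0,o,\iota)} .$$
It equals $f_w$ with $w=Az_s(x_0)$. Its coefficients do not depend on $s$, and their absolute values sum to $A$. We use test inputs $(x_j,1,1)$ and two families. In both, $\|f\|\le B$ and the $j$-th test value is $2\varepsilon s_j$, so accurate predictions reveal $s$.

For the first family, take $d=M$, $A=B$ and
$$z_s(x_0)=\mathbf e_0/2,\qquad z_s(x_j)=\theta s_j\mathbf e_0,\qquad\theta=4\varepsilon/B\le\tfrac12 .$$
Lemma D.1 gives $Q=\Omega(MB/\varepsilon)$.

If $M>B^2/(64\varepsilon^2)$, then $\sqrt ML\le\sqrt MB^2/\varepsilon\le8MB$, and we are done. Otherwise take $d=M$, $A=L$ and
$$z_s(x_0)=\theta s/\sqrt M,\qquad z_s(x_j)=\mathbf e_j/2,\qquad\theta=4\varepsilon\sqrt M/L\le\tfrac12 .$$
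Here $\|f\|=4\varepsilon\sqrt M\le B/2$, and Lemma D.1 gives $Q=\Omega(\sqrt ML/\varepsilon)$. ∎
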